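\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\err}{\mathfrak e}
\newcommand{\Lu}{L_{\rm uni}}
\newcommand{\Lb}{L_{\rm bi}}
\newcommand{\Lc}{L_{\rm cen}}
\newcommand{\Lt}{L_{\rm true}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sm}{softmax}

\title{Statistical Induction Heads Without a Curriculum:\\ The Unigram Plateau and Its Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Ede24} proved that a minimal linear transformer learns to predict two-state Markov chains from in-context bigram counts, provided that the training distribution is changed between its two gradient steps. We remove this curriculum. We train both layers of the same model together, by online SGD on the last-token cross-entropy, with one learning rate and no weight decay. On the original prior the model passes from uniform predictions to unigram predictions, stays on a plateau, and then drops abruptly to a loss strictly below that of the bigram solution at any scale. For any number of states, under a nondegeneracy condition, we prove the three stages and find the length of the plateau, including its leading constant. For context length $t$ and uniform initial positional weights, the transition comes at time $\Theta(\sqrt t)$, against $\Theta(\log t)$ for priors without unigram signal. Thus, in this model, the simpler solution provably delays the induction head.
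\end{abstract}

\section{Introduction}

Induction heads are a basic mechanism of in-context learning, and they form abruptly during training \citep{Ols22}. To study this, \citet{Ede24} introduced in-context learning of Markov chains (ICL-MC), where every sequence comes from a fresh random chain. Transformers trained on this task first predict uniformly, then use the token frequencies of the context, and after a plateau switch to its bigram statistics. Their experiments also suggest that the unigram stage delays the bigram stage.

Their main theorem concerns a two-layer linear \emph{minimal model} with two states. It takes one gradient step on the uniform prior. It then takes a second step, with a new learning rate and full weight decay, on nearly uniform symmetric chains, for which unigrams are useless. The result is approximately a multiple of the bigram counts. This leaves open whether training on the task itself succeeds. Later convergence theorems for ICL-MC train the layers in prescribed stages, so they do not describe the plateau of joint training either.

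We follow ordinary SGD on the minimal model through all three stages. Our findings are as follows.
\begin{itemize}
\item \textbf{No curriculum is needed.} On the uniform two-state prior, SGD ends at a loss strictly below that of every multiple of the bigram counts (Corollary~\ref{cor:two}). For every number of states we also give priors with unigram signal on which it recovers the bigram predictions (Proposition~\ref{prop:k}).
\item \textbf{The plateau has an explicit length.} The unigram solution appears by time $O(t^{-1/2}\log t)$. It is abandoned, within a window of bounded width, at a time that we determine up to a factor $1+o(1)$ (Theorem~\ref{thm:main}). For each number of states $k$, this covers all but finitely many Dirichlet parameters $\alpha>1/k$.
\item \textbf{Unigrams cause a polynomial delay.} Without unigram signal the transition comes at time $\Theta(\log t)$ (Theorem~\ref{thm:ds}). With it, the same algorithm can need time $\Theta(\sqrt t)$. At very small initialization the comparison reverses.
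\end{itemize}
Our loss is the cross-entropy at the last position, whereas the theorem of \citet{Ede24} uses a margin loss averaged over positions. We use polynomially many single-sequence updates in place of their two population steps. Section~\ref{sec:end} lists what remains open.

\subsection{Related Work}

\paragraph{Learning Markov Chains in Context.} \citet{Nic24} prove that a reduced softmax transformer learns an induction head when its layers are trained one after the other and all transition probabilities are bounded below. \citet{Ekb25} also use two stages, and \citet{Che24} treat $n$-grams with three. These works use richer architectures than ours and, like us, a last-token loss. We need no stages and no lower bound on transition probabilities, so we can use Dirichlet priors without truncation.

\paragraph{Phase Transitions.} \citet{Var25} show that lower-order estimators are nearly stationary points of the loss, without showing that training reaches or leaves them. Closest to our question, \citet{Gib26} develop an effective theory of the unigram-to-bigram transition in a symmetry-constrained softmax model, and test its predicted time scale experimentally. On other tasks, \citet{Bie23} analyse a few gradient steps, \citet{Wan24} study a transition from an $n$-gram to an induction head, and \citet{Mus25} prove a quadratic emergence time for retrieval with three trainable parameters. \citet{Mus26} study competition with in-weights learning. To our knowledge, the full passage through the three stages of ICL-MC under joint training has not been proved before.

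\paragraph{Simplicity Bias and Methods.} Simple partial solutions can speed up learning \citep{Abb23}; here they help or hurt according to the initialization. We use several known tools: the conservation law between layers \citep{Sax14,Du18}, reduction by symmetry \citep{Mus25,Gib26}, the comparison of SGD with a flow \citep{Ben99}, and a path-length argument in the style of \citet{Loj84}.

\section{Setup}

\subsection{ICL-MC Task}

Fix $k\ge2$. A transition matrix $P$ on $\{1,\dots,k\}$ is drawn from a prior, and $x_1,\dots,x_{t+1}$ is drawn from the chain started at its stationary distribution $\bm\pi$. The task is to predict $x_{t+1}$. We write $m=x_t$ and $\delta=\bm\pi-\one/k$, and $P_m$ is row $m$ of $P$. Throughout, the prior is invariant under relabeling the states, all entries of $P$ are almost surely positive, and
\begin{equation}\label{eq:mix}
\E[1/\gamma]<\infty,\qquad\text{where }\gamma=\sum_i\min_jP_{ji}.
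\end{equation}
Independent $\mathrm{Dir}(\alpha,\dots,\alpha)$ rows satisfy these assumptions when $\alpha>1/k$ (Appendix~\ref{app:priors}).

\subsection{Strategies and Their Losses}

We subtract the mean from every logit vector, so a predictor is a random vector $z\perp\one$. Let $\langle z,z'\rangle=\E[z\cdot z']$, with norm $\|\cdot\|$, where the expectation is over a fresh chain and sequence. The cross-entropy and its negative gradient are
\[
F(z)=\E\Big[\log\sum_ie^{z_i}-P_m\cdot z\Big],\qquad r(z)=P_m-\sm(z).
\]
In a long context, token frequencies approach $\bm\pi$, and the frequency of the pair $(m,i)$ at lag $\ell$ approaches $\pi_m(P^\ell)_{mi}$. For $y\in\R^2$ and $U\in\ell^2$ define
\[
\Phi y=\Big(\frac{y_1}k+\frac{y_2\delta_m}{\sqrt{k-1}}\Big)\delta,\qquad
\Psi U=\frac{\pi_m}{\sqrt{k-1}}\sum_{\ell\ge0}U_\ell\big((P^\ell)_m-\bm\pi\big).
\]

\paragraph{Unigrams.} The predictor $\Phi y$ uses only token frequencies, with a temperature that may depend on the frequency of the current token. Let $\Lu=\min_yF(\Phi y)$. The prior \emph{has unigram signal} if $\delta$ is not almost surely zero. The minimizer $y^*$ is then unique and nonzero, and we put
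\[
h^*=\Psi^*r(\Phi y^*),\qquad \mu=\frac{|y_2^*|}{|y^*|}\,\|h^*\|,
\]
where $\Psi^*$ is the adjoint of $\Psi$. These quantities depend only on the prior.

\paragraph{Bigrams.} The best losses of scaled bigram counts, and of centered pair counts at all lags, are
\[
\Lb=\inf_{x\ge0}F\big(x\pi_m(P_m-\one/k)\big),\qquad \Lc=\inf_UF(\Psi U).
\]
Both are at least
\[
L_+=\inf\{F(\Phi y+\Psi U):\ y_2\ge0\},
\]
because $\pi_m(P_m-\one/k)=\delta/k+\delta_m\delta+\pi_m(P_m-\bm\pi)$. Finally, $\Lt$ is the loss of the predictor that knows $P$.

\subsection{The Minimal Model and Its Training}

The minimal model of \citet{Ede24} has positional weights $v=(v_0,\dots,v_{t-1})$, which we index by lag, and a second-layer matrix $W\in\R^{k\times k}$. Its logits at the last position are
\[
f_i=\sum_{1\le p\le q\le t}v_{q-p}\,W_{x_t,x_p}\,1\{x_q=i\}.
\]
It outputs bigram counts when $W=I$ and $v$ is the indicator of lag one.

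As in their experiments, we start from $W=0$ and a constant $v$, which we write as $v=(\beta/t)\one$. The initial prediction is uniform. Each step draws one fresh sequence and updates all of $(W,v)$ along the negative gradient of its cross-entropy, with learning rate $\eta$. Step $j$ takes place at \emph{time} $\tau=j\eta t$. We fix $\Gamma\ge1$, let $t\to\infty$, and allow any
\begin{equation}\label{eq:hyper}
t^{-\Gamma}\le\beta\le\Gamma,\qquad 0<\eta\le\beta^4t^{-30}.
\end{equation}
We have not optimized the exponent. At the largest allowed $\eta$, all times below correspond to polynomially many samples.

\section{Theoretical Findings}

All proofs are in Appendix~\ref{app}.

\subsection{The minimal model learns in three stages}

\begin{theorem}\label{thm:main}
Suppose that the prior has unigram signal and $\mu>0$. Assume \eqref{eq:hyper} and let
\[
T=\frac1\mu\left(\frac{\sqrt3\,\pi}{16\,|y^*|}\,\beta^2\sqrt t+\frac{\log t}4\right),\qquad \pi=3.14\ldots
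\]
With probability $1-O(1/t)$ there are times $\tau_1=O(t^{-1/2}\log t)$ and $\hat T=(1+o(1))T$ such that the following holds for each $\varepsilon>0$ and all large $t$. The constants $c>0$ and $K_\varepsilon$ do not depend on $t,\beta,\eta$, and $c$ does not depend on $\varepsilon$.
\begin{enumerate}
\item[(i)] At all times in $[\tau_1,\hat T-K_\varepsilon]$, the logits satisfy $\|z-\Phi y^*\|\le\varepsilon$.
\item[(ii)] At all times in $[\hat T+K_\varepsilon,t]$, the loss is at most $\min\{\Lu-c,\ \Lc+\varepsilon\}$.
\item[(iii)] If also $y_2^*>0$ and $\Lc\ge\Lu$, the loss at those times is at most $L_++\varepsilon\le\Lb+\varepsilon$.
\end{enumerate}
\end{theorem}

The level $L_+$ cannot be beaten by attention-like weights. If $v\ge0$, the mean diagonal entry of $W$ is at least its mean entry, and $\sqrt t\,\|(W,v)\|$ is bounded, then the loss is at least $L_+-o(1)$.

All the hypotheses hold for the prior in the theorem of \citet{Ede24}.

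\begin{corollary}\label{cor:two}
For $k=2$ and independent uniform rows, we have $\mu>0$, $y_2^*>0$, $\Lc>\Lu$ and $L_+<\Lb$. Hence there is $c'>0$ such that, with probability $1-O(1/t)$, SGD on this prior has loss at most $\Lb-c'$ from time $(1+o(1))T$ until time $t$.
\end{corollary}

\begin{proposition}\label{prop:k}
Let $k\ge2$ be arbitrary.
\begin{enumerate}
\item[(a)] For independent $\mathrm{Dir}(\alpha,\dots,\alpha)$ rows, $\mu>0$ for all but finitely many $\alpha>1/k$.
\item[(b)] Let $P=\one\one^\top/k+\epsilon(\one A^\top+Z)$, where the vector $A$ and the matrix $Z$ are independent, bounded and mean zero, with laws invariant under relabeling. Suppose that $A\perp\one$, $Z\one=Z^\top\one=0$, $\E\|Z+Z^\top\|_F^2>0$ and $k\E|A|^2>\E\|Z\|_F^2$. For small $\epsilon$, all parts of Theorem~\ref{thm:main} apply. For large $t$, the predictions at times in $[\hat T+K_{\epsilon^4},t]$ are within $O(\epsilon^2)$ in $L^2$ of $P_m$, and of the bigram predictions $\sm(k^2\pi_mP_m)$.
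\end{enumerate}
\end{proposition}

\paragraph{Where the two terms of $T$ come from.} Rescale both layers by $\sqrt t$, and let $s$ be the component of $v$ along the direction that produces unigram counts. All lags contribute to this direction, so fitting the unigrams fixes $s\|W\|$ at order $t^{-1/2}$. Meanwhile $v$ moves toward the pair statistics at speed $\mu\|W\|$, and $\|v\|^2-\|W\|^2$ is conserved. So $W$ cannot grow until $v$ has rotated out of the unigram direction, and the rotation is slow because $W$ is small. Its duration is proportional to the area of a quarter disc, which gives the first term. Afterwards both layers grow exponentially. When $\beta$ is small, this growth starts from the scale $t^{-1/4}$ left by the unigram stage, which gives the second term.

\subsection{Unigrams delay the transition}

For comparison, we remove the unigram signal and keep the algorithm.

\begin{theorem}\label{thm:ds}
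Suppose that $P$ is doubly stochastic and not almost surely constant, with $\E P=\one\one^\top/k$. Then $\mu_0=\|\Psi^*r(0)\|>0$. Under \eqref{eq:hyper}, with probability $1-O(1/t)$, there is a time
\[
\hat T=(1+o(1))\,\mu_0^{-1}\log(\sqrt t/\beta)
\]
such that, for each $\varepsilon>0$, some constant $K_\varepsilon$ and all large $t$, we have $\|z\|\le\varepsilon$ until time $\hat T-K_\varepsilon$, and the loss is at most $L_++\varepsilon\le\Lb+\varepsilon$ on $[\hat T+K_\varepsilon,t]$. If $k=2$, then $L_+=\Lt$.
\end{theorem}

\paragraph{The effect depends on the initialization.} At $\beta=1$, unigram signal delays the transition by a factor of order $\sqrt t/\log t$. At $\beta=t^{-\Gamma}$, the two times are asymptotic to $(\log t)/(4\mu)$ and $(\Gamma+\frac12)(\log t)/\mu_0$. For large $\Gamma$, the prior with unigram signal is therefore learned first.

\paragraph{Alternating positional weights.} Theorem~\ref{thm:ds} covers the symmetric chains in the curriculum of \citet{Ede24}, and shows that SGD becomes Bayes optimal on them. They observed weight on the lags $3,5,\dots$ and regarded it as spurious. For a symmetric chain with second eigenvalue $\lambda$, the optimal log-odds are $2(\lambda+\lambda^3/3+\lambda^5/5+\cdots)$, and lag $\ell$ supplies $\lambda^\ell$. In the minimal model, these lags therefore improve the prediction.

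\section{Conclusion and Discussion}\label{sec:end}

In the minimal model, SGD on a fixed distribution produces the unigram plateau and then leaves it at a computable time. Our results are incomplete in two ways for Dirichlet priors with $k\ge3$. We do not locate the finitely many exceptional $\alpha$, so we cannot exclude $\alpha=1$. We also prove only part (ii) of Theorem~\ref{thm:main} for the final loss, because our argument does not rule out stalling at the level $\Lc$. Softmax attention and the position-averaged loss remain open, and their plateau lengths may differ.

\appendix
\section{Proofs}\label{app}

\paragraph{Setup and notation.} Multiply $W$ and $v$ by $\sqrt t$. In these coordinates the logits are $f/t$, the step size is $\eta t$, and $v$ starts at $\beta\one/\sqrt t$. Write $z(W,v)$ for the centered logits and $L=F(z)$. The matrices invariant under relabeling are
\[
W=\frac ak\one\one^\top+\frac b{\sqrt{k-1}}\Big(I-\frac1k\one\one^\top\Big),
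\]
and $w=(a,b)$ is an isometric coordinate for them. We regard $\R^t$ as a subspace of $\ell^2$, and set
\[
\rho=(1-\ell/t)_{0\le\ell<t},\quad \kappa=\|\rho\|^2\sim t/3,\quad \sigma=\langle\rho,v\rangle,\quad y=\sigma w,\quad M=|w|\,\|v\|.
\]
Positive constants $c,C$ may depend on the prior and $\Gamma$ and may change between lines. All $o(1)$ terms are uniform over \eqref{eq:hyper}.

The function $F$ is convex and nonnegative, $F(0)=\log k$, $\|r(z)\|\le\sqrt2$, and $r$ is $1$-Lipschitz. Let $\cG$ be the $\sigma$-field generated by $(P,x_t)$. Jensen's inequality gives $F(z)\ge F(\E[z\mid\cG])$.

Put $F_0(y)=F(\Phi y)$ and $G=-\nabla F_0$. If there is unigram signal, then $\Phi$ is injective, since a nonzero $\delta$ has unequal entries. So $F_0$ has a positive definite Hessian. As $P$ has positive entries, $F_0(y)\ge c|y|$. Also $G(0)_1=\E|\delta|^2/k>0$. Thus $y^*$ exists and is unique and nonzero.

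\subsection{The logits in a long context}

\begin{lemma}\label{lem:feat}
The operator $\Psi$ is Hilbert--Schmidt, and $z(w,v)=\Phi y+b\Psi v+N(w,v)$ with $N$ bilinear and
\[
\|N(w,v)\|\le|w|\big(C\|v\|_1/\sqrt t+o(1)\|v\|\big),\qquad \|\E[N(w,v)\mid\cG]\|\le o(1)\,|w|\,\|v\|.
\]
If $\delta=0$ almost surely, then $\|N((0,1),v)\|\le o(1)\|v\|$.
\end{lemma}

\begin{proof}
Let $\vartheta=1-\gamma$ and $\Pi=\one\bm\pi^\top$. All rows of $P$ share a common component of mass $\gamma$, so coupling gives
\begin{equation}\label{eq:doeblin}
\|(P^d-\Pi)\varphi\|_\infty\le2\vartheta^d\|\varphi\|_\infty .
\end{equation}
With \eqref{eq:mix}, this shows that $\Psi$ is Hilbert--Schmidt. Let $S=\sum_{d<t}\vartheta^{d/2}\le\min(t,2/\gamma)$. Since $S^2/t\le2/\gamma$, dominated convergence gives $\E S^2/t\to0$.

Put $\xi_q^i=1\{x_q=i\}-\pi_i$ and $V_q=\sum_{\ell<q}v_\ell$, and define the vectors
\[
\Lambda=\frac1t\sum_qV_q\xi_q,\qquad\Lambda'=\frac1t\sum_pV_{t-p+1}\xi_p,\qquad \Xi^j=\frac1t\sum_{p\le q}v_{q-p}\,\xi_p^j\,\xi_q .
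\]
Substituting $1\{x_q=i\}-1/k=\delta_i+\xi_q^i$ in the logits gives
\[
z=\Phi y+\frac ak\Lambda+\frac b{\sqrt{k-1}}\big(\delta_m\Lambda+\Lambda'_m\delta+\Xi^m\big).
\]

\textbf{Linear terms.} We have $|V_q|\le\|v\|_1\le\sqrt t\|v\|$, and given $P$, the covariances of $\xi_p$ and $\xi_q$ are $O(\vartheta^{|p-q|})$. Hence $\E|\Lambda|^2\le C\|v\|_1^2\E[1/\gamma]/t$. Given $P$, the variable $\E[\xi_q^i\mid\cG]$ is bounded by one and has $L^1$ norm at most $2\vartheta^{t-q}$. Its $L^2$ norm is therefore $O(\vartheta^{(t-q)/2})$, and $\|\E[\Lambda\mid\cG]\|^2\le C\|v\|^2\E S^2/t$. The same bounds hold for $\Lambda'$.

\textbf{Quadratic term.} For $p\le q$ and $p'\le q'$, we claim that
\[
|\mathrm{Cov}(\xi_p^j\xi_q^i,\ \xi_{p'}^j\xi_{q'}^i\mid P)|\le C\vartheta^{(|p-p'|+|q-q'|)/2}.
\]
Assume $p\le p'$, and let $d_1,d_2,d_3$ be the gaps between the four sorted times. The fourth moment is a product containing $P^{d_1},P^{d_2},P^{d_3}$. The outer functions are centered, so the outer powers may be replaced by $P^{d_1}-\Pi$ and $P^{d_3}-\Pi$. If $q\le p'$, subtracting the product of the means also replaces $P^{d_2}$ by $P^{d_2}-\Pi$. The covariance is then $O(\vartheta^{d_1+d_2+d_3})$ by \eqref{eq:doeblin}. If $p'<q$, the moment and the product of the means are both $O(\vartheta^{d_1+d_3})$, where $d_1=p'-p$ and $d_3=|q-q'|$. This proves the claim.

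The covariance bound has row sums $O(S^2)$. So for each fixed $j$,
\[
\E\big|\Xi^j-\E[\Xi^j\mid P]\big|^2\le Ct^{-2}\,\E S^2\sum_{p\le q}v_{q-p}^2=o(1)\|v\|^2 ,
\]
and summing over $j$ covers the random index $m$. Finally, $\E[\Xi^j\mid P]=\sum_\ell\rho_\ell v_\ell\pi_j((P^\ell)_j-\bm\pi)$. Replacing $\rho_\ell$ by $1$ costs $o(1)\|v\|$, by dominated convergence in the Hilbert--Schmidt norm.
\end{proof}

In particular, $\|N(w,v)\|\le CM$, and
\begin{equation}\label{eq:jensen}
\|z-\Phi y\|\le CM,\qquad L\ge F(\Phi y+b\Psi v)-o(1)M.
\end{equation}
The loss is convex in $W$, so averaging $W$ over relabelings does not increase it. Thus \eqref{eq:jensen} proves the optimality statement after Theorem~\ref{thm:main}.

With $r=r(z)$ and $g=\Phi^*r$, the derivatives in directions $w'=(a',b')$ and $v'$ are
\begin{align}
-\nabla_wL\cdot w'&=\sigma\,g\cdot w'+b'\langle r,\Psi v\rangle+\langle r,N(w',v)\rangle,\label{eq:gw}\\
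-\langle\nabla_vL,v'\rangle&=(g\cdot w)\langle\rho,v'\rangle+b\langle r,\Psi v'\rangle+\langle r,N(w,v')\rangle.\label{eq:gv}
\end{align}
Bilinearity and convexity give, for every $W$,
\begin{equation}\label{eq:euler}
-\langle\nabla_WL,W\rangle=-\langle\nabla_vL,v\rangle=\langle r,z\rangle\le F(0)-F(z)\le\log k.
\end{equation}

\subsection{From SGD to a perturbed flow}

\begin{lemma}\label{lem:sgd}
With probability $1-O(1/t)$, there is a Lipschitz path $\theta=(w,v)$ on $[0,t]$ with
\[
\theta(0)=(0,\beta\one/\sqrt t),\qquad\dot\theta=-\nabla L(\theta)+\err,\qquad\|\err\|\le\beta^2t^{-4},
\]
whose logits are uniformly within $o(1)$ of those of SGD at the same time.
\end{lemma}

\begin{proof}
Let $\theta_j$ be the iterates, $\hat\eta=\eta t$, and $\tilde\theta(\tau)=\theta_0-\int_0^\tau\nabla L(\theta_{\lfloor\tau'/\hat\eta\rfloor})\,d\tau'$. Every sequence satisfies $|z|\le C\sqrt t\|W\|\|v\|$. So on the ball of radius $2t$, the single-sample loss has gradient $O(t^{3/2})$ and Hessian $O(t^3)$.

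Stop the martingale $\theta_j-\tilde\theta(j\hat\eta)$ when $\|\theta_j\|$ first exceeds $t$. Its second moment at time $t$ is $O(\hat\eta t^4)$. By Doob's inequality, its norm stays below $\beta^2t^{-12}$ with probability $1-O(\hat\eta t^{28}/\beta^4)=1-O(1/t)$. On this event, $\tilde\theta$ follows gradient flow with error $O(\beta^2t^{-9})$ until the stopping time. Then \eqref{eq:euler} gives $\|\tilde\theta\|^2\le Ct$, so stopping does not occur.

Split the matrix part of $\tilde\theta$ as $W_{\rm inv}+W_\perp$, where $W_{\rm inv}$ is its projection onto the invariant matrices. The gradient $\nabla_WL(W_{\rm inv},v)$ is invariant, hence orthogonal to $W_\perp$. Convexity in $W$ gives $\langle\nabla_WL(W_{\rm inv}+W_\perp,v),W_\perp\rangle\ge0$. Only the error can increase $\|W_\perp\|$, so $\|W_\perp\|=O(\beta^2t^{-8})$. Discarding $W_\perp$ changes the gradient by $O(\beta^2t^{-5})$ and the logits by $o(1)$.
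\end{proof}

From now on we work with this path. Since $\err=\dot\theta+\nabla L$,
\begin{equation}\label{eq:energy}
-2\dot L=\|\nabla L\|^2+\|\dot\theta\|^2-\|\err\|^2 .
\end{equation}
Hence the loss never rises by more than $o(1)$, and $\int_0^t(\|\nabla L\|^2+\|\dot\theta\|^2)\le C$. From \eqref{eq:euler},
\begin{equation}\label{eq:cons}
\tfrac d{d\tau}\|\theta\|^2\le C,\qquad \|v\|^2-|w|^2=(1+o(1))\beta^2 .
\end{equation}
In particular $|w|^2\le M\le\|v\|^2$. Write $v=s\rho/\sqrt\kappa+u$ with $u\perp\rho$, so that $\sigma=\sqrt\kappa\,s$. The initial values satisfy $s_0\sim\sqrt3\beta/2$ and $\|u_0\|\sim\beta/2$.

\subsection{The three stages}

The next two lemmas assume the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}[Reaching the unigram solution]\label{lem:one}
At some time $\tau_1=O(t^{-1/2}\log t)$ we have $\sigma>0$, $y=y^*+o(1)$, $M=O(t^{-1/2})$ and $\|u-u_0\|=o(t^{-1/4})$. Consequently $L(\tau_1)=\Lu+o(1)$.
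\end{lemma}

\begin{proof}
We argue while $\|u-u_0\|\le\|v\|/10$, and check that this bound is not reached. By \eqref{eq:cons}, $\|u\|\le0.7\|v\|$, so by continuity $s\ge0.7\|v\|$. Thus $\sigma\asymp\sqrt t\|v\|\asymp\sqrt t(\beta+|w|)$ and $M\asymp|y|/\sqrt t$. The loss is bounded and $L\ge c|y|-CM$, so $y$ is bounded and $M=O(t^{-1/2})$. Equations \eqref{eq:gw} and \eqref{eq:gv}, with $\err$ absorbed in the errors, give
\[
\dot w=\sigma\big(G(y)+O(t^{-1/2})\big),\qquad\|\dot u\|\le C\sigma/\sqrt t .
\]

Choose $y_0>0$ so that $|G(y)-G(0)|\le|G(0)|/4$ for $|y|\le y_0$, and let $\lambda=\int_0^\tau\sigma$. Until $|y|=y_0$, we have $|w-\lambda G(0)|\le\lambda|G(0)|/3$. Hence $\lambda\asymp|w|=O(t^{-1/4})$ and $\|u-u_0\|\le C|w|/\sqrt t=o(\|v\|)$. Since $\dot\lambda\ge c\sqrt t(\beta+\lambda)$, this period lasts $O(t^{-1/2}\log t)$. At its end, $G(0)\cdot y\ge|G(0)|y_0/2$, so $F_0(y)\le\log k-|G(0)|y_0/4$.

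From then on $L\le\log k-c$, so $|y|\ge c$, $\|v\|\ge ct^{-1/4}$ and $\sigma\ge ct^{1/4}$. Let $\tau_1$ be the first time that $|G(y)|\le(\log t)^{-1/2}$. Before it, $|\dot w|^2\ge\sigma^2/(4\log t)$, so $\int\sigma^2\le C\log t$ by \eqref{eq:energy}. This second period therefore lasts $O(t^{-1/2}\log t)$ and moves $u$ by $O(t^{-3/4}\log t)=o(\|v\|)$. At $\tau_1$, $y$ is bounded and $G(y)=o(1)$, so $y=y^*+o(1)$.
\end{proof}

\begin{lemma}[The plateau]\label{lem:two}
For small fixed $\nu>0$, let $T_\nu$ be the first time after $\tau_1$ at which $M=\nu$. For large $t$,
\[
T_\nu=(1+O(\nu^{1/4}))T+O_\nu(1),\qquad L(T_\nu)\le\Lu-c\nu^2,\qquad\int_{\tau_1}^{T_\nu}|w|\le C.
\]
On $[\tau_1,T_\nu]$ we have $\sigma>0$, $\|\theta\|\le C$ and $|y-y^*|+\|z-\Phi y^*\|=O(\sqrt\nu)$. Only the constant in $O_\nu$ depends on $\nu$.
\end{lemma}

\begin{proof}
Set $T_\nu=t$ if $M$ never reaches $\nu$, and work on $[\tau_1,T_\nu]$. By \eqref{eq:cons}, $\|\theta\|\le C$. By \eqref{eq:jensen} and \eqref{eq:energy}, $F_0(y)\le\Lu+C\nu$. This gives $y=y^*+O(\sqrt\nu)$ and the bound on $z$. As $y$ stays away from zero, $\sigma>0$ and $|w|\ge ct^{-1/2}$. In particular $\|\err\|=o(|w|)$.

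\textbf{Motion of $v$.} Let $\hat h=\mathrm{sign}(y_2^*)h^*/\|h^*\|$. We have $b=|w|y_2/|y|$ and $r=r(\Phi y^*)+O(\sqrt\nu)$. The vector $r(\Phi y^*)$ is $\cG$-measurable, so its pairing with $N(w,v')$ is $o(|w|\|v'\|)$. The vectors $\rho/\sqrt\kappa$ and $u_0/\beta$ are bounded in $\ell^2$ and have entries $O(t^{-1/2})$, so their inner products with $\hat h$ tend to zero. Therefore \eqref{eq:gv} gives
\begin{equation}\label{eq:u}
\dot u=\mu|w|\big(\hat h+O(\sqrt\nu)\big).
\end{equation}
Put $\zeta=\mu\int_{\tau_1}^\tau|w|$, $\omega=|y^*|/\sqrt\kappa$ and $B=s_0+\sqrt\omega$. Then $u=u_0+\zeta\hat h+O(\sqrt\nu(B+\zeta))$, so $\zeta\le C$. By \eqref{eq:cons} and $|y|=\sqrt\kappa\,s|w|$,
\begin{equation}\label{eq:two}
|w|^2-s^2=\zeta^2-s_0^2+O(\sqrt\nu)(B^2+\zeta^2),\qquad s|w|=(1+O(\sqrt\nu))\,\omega .
\end{equation}
Use $s^2=(s^2-|w|^2)_++\min(s,|w|)^2$. The last term is at most $2\omega$, and the positive part vanishes for $\zeta\ge2B$. We obtain
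\begin{equation}\label{eq:circle}
s=\sqrt{(s_0^2-\zeta^2)_+}+O(\nu^{1/4}s_0+\sqrt\omega),\qquad\|v\|=O(B+\zeta).
\end{equation}
For $\zeta\ge2B$, \eqref{eq:two} also gives $|w|\ge\zeta/2$, and then
\begin{equation}\label{eq:exp}
M\asymp\zeta^2,\qquad\frac1{|w|}=\frac{1+O(\sqrt\nu+B^2/\zeta^2)}\zeta .
\end{equation}

\textbf{Elapsed time.} Let $\zeta_\nu=\zeta(T_\nu)$, so that $\mu(T_\nu-\tau_1)=\int_0^{\zeta_\nu}d\zeta/|w|$. This is $O(\sqrt t)$, so $T_\nu<t$ and $M(T_\nu)=\nu$.

For $\zeta\le2B$, substitute $1/|w|=(1+O(\sqrt\nu))s/\omega$ and \eqref{eq:circle}. Since $s_0/\sqrt\omega\le\nu^{1/4}s_0^2/\omega+\nu^{-1/4}$, this range contributes
\[
\Big(\frac\pi4+O(\nu^{1/4})\Big)\frac{s_0^2}\omega+O_\nu(1).
\]
This holds even if $\zeta_\nu<s_0$. In that case $s(T_\nu)=O(\omega\|v\|/\nu)=o(B)$. By \eqref{eq:circle}, the missing part of the quarter disc then has height $O(\nu^{1/4}s_0+\sqrt\omega)$, which is within the stated error.

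The range $\zeta\ge2B$ contributes $(1+O(\sqrt\nu))\log(1/B)+O_\nu(1)$. If it is nonempty, this follows from \eqref{eq:exp}, which gives $\zeta_\nu\asymp\sqrt\nu$. If it is empty, then $\nu=O(B^2)$, so $\log(1/B)=O_\nu(1)$.

Finally, $\log(1/B)=\frac14\log t+O(1+s_0/\sqrt\omega)$ and $s_0^2/\omega\sim\sqrt3\beta^2\sqrt t/(4|y^*|)$. Adding the two ranges gives the formula for $T_\nu$.

\textbf{Fall in loss.} Consider the last interval on which $M$ goes from $\nu/2$ to $\nu$. There $|w|\ge c\nu$, so $\|\dot\theta\|\ge c\nu$ by \eqref{eq:u}. Also $\int\|\dot\theta\|\ge c\nu$, since $|\dot M|\le C\|\dot\theta\|$. By \eqref{eq:energy}, the loss falls by at least $c\nu^2$.
\end{proof}

The next lemma does not assume $\mu>0$, and part (a) does not need unigram signal.

\begin{lemma}[After the plateau]\label{lem:three}
Suppose that $\|\theta(\tau_0)\|\le C_0$ and $L(\tau_0)\le\Lu-c_0$ at a time $\tau_0\le t/2$. For each $\varepsilon>0$ there is $K=K(\varepsilon,c_0,C_0)$ such that, for large $t$:
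\begin{enumerate}
\item[(a)] $L\le\Lc+\varepsilon$ on $[\tau_0+K,t]$;
\item[(b)] if there is unigram signal, and $L\le\Lc-c_0$ and $\sigma,b>0$ at time $\tau_0$, then $L\le L_++\varepsilon$ on $[\tau_0+K,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift time so that $\tau_0=0$. Choose $z^\circ=\Phi y^\circ+\Psi U$ whose loss is within $\varepsilon/3$ of the relevant infimum. We take $U$ finitely supported, with $y^\circ=0$ in (a) and $y_2^\circ\ge0$ in (b). Suppose that $L\ge F(z^\circ)+\varepsilon/3$ on $[0,K]$. By \eqref{eq:energy}, it suffices to show that $K\le C$. In this proof, $c$ and $C$ may depend on $\varepsilon,z^\circ,c_0,C_0$ but not on $K$, and $o(1)$ is taken with $K$ fixed.

We have $\|\theta\|^2\le C(1+\tau)$. By \eqref{eq:jensen}, $L\ge\Lu-C|b|\|v\|-o(1)$, so
\begin{equation}\label{eq:b}
|b|\,\|v\|\ge c.
\end{equation}
Apply \eqref{eq:gv} to $v'=U-\langle\rho,U\rangle\rho/\kappa$. This vector is orthogonal to $\rho$, is bounded in $\ell^1$, and tends to $U$ in $\ell^2$. We get $|b\langle r,\Psi U\rangle|\le C\|\nabla L\|+o(1)$. Convexity, \eqref{eq:euler} and \eqref{eq:b} now give
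\begin{equation}\label{eq:gap}
\varepsilon/3\le\langle r,z^\circ-z\rangle\le g\cdot y^\circ+C\|\theta\|\,\|\nabla L\|+o(1).
\end{equation}

\textbf{Part (a).} Here \eqref{eq:gap} gives $\|\nabla L\|^2\ge c/(1+\tau)$. So $\log(1+K)\le C$ by \eqref{eq:energy}.

\textbf{Part (b): the noise.} By \eqref{eq:jensen}, $L\ge\Lc-C|y|-o(1)$, so $|y|\ge c$. Together with \eqref{eq:b}, this keeps $\sigma$ and $b$ positive. Since $c|y|\le L+CM$, both $y$ and $\sigma=|y|/|w|$ are bounded in terms of $K$.

Let $n$ be the orthogonal projection of $v$ onto the vectors that vanish at lags below $\sqrt t$ and are orthogonal to $\rho$. Then $v-n$ equals $v$ at the short lags, and equals $\rho$ times a coefficient $O_K(t^{-3/4})$ at the others. So $\|v-n\|_1=O_K(t^{1/4})$. By Lemma~\ref{lem:feat},
\[
N(w',v)=N(w',n)+o(|w'|),\qquad\Psi n=o(1).
\]
Put $\bar z=\Phi y+b\Psi v$ and $\bar r=r(\bar z)$, which are $\cG$-measurable. Then $z(w,n)=z-\bar z+o(1)$ and $\langle\bar r,z-\bar z\rangle=o(1)$. Therefore
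\[
\tfrac12\tfrac d{d\tau}\|n\|^2=\langle r-\bar r,z-\bar z\rangle+o(1)\le-\|r-\bar r\|^2+o(1),
\]
by co-coercivity of the $1$-Lipschitz gradient of a convex function. Define $\mathcal D^2=\|\nabla L\|^2+\|r-\bar r\|^2$ and $\chi=\|\theta\|\mathcal D$. We have shown that
\[
\|n\|\le C,\qquad\int_0^K\mathcal D^2\le C.
\]
For $|w'|=|w|$, it follows that $\langle r,N(w',v)\rangle=\langle r-\bar r,N(w',n)\rangle+o(1)=O(\chi)+o(1)$. Apply \eqref{eq:gw} to $w'=(|w|,0)$ and $w'=(0,|w|)$, and \eqref{eq:gv} to $v'=\rho/\kappa$. Whenever $\chi\le1$, this gives
\begin{equation}\label{eq:stat}
g_1=O(\chi)+o(1),\qquad|y|g_2+|w|\langle r,\Psi v\rangle=O(\chi)+o(1),\qquad g\cdot w=o(1).
\end{equation}

\textbf{Part (b): the weights stay bounded.} Let $R=\|v-n\|$, so that $\|\theta\|\le C(1+R)$. Take $c_1>0$ small. At a time with $\chi\le c_1$, \eqref{eq:gap} and \eqref{eq:stat} force $y_2^\circ g_2\ge\varepsilon/6$. Hence $g_2\ge c$ and $|w|\langle r,\Psi v\rangle\le-c$. Since $b/|w|\ge c/(1+K)$, for large $t$ we get
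\[
\tfrac12\tfrac d{d\tau}R^2=\sigma\,g\cdot w+b\langle r,\Psi v\rangle+o(1)<0 .
\]
At a time with $\chi>c_1$,
\[
\tfrac d{d\tau}\log(1+R)\le C\mathcal D/\|\theta\|+o(1)\le C\mathcal D^2/c_1+o(1).
\]
Integrating gives $\|\theta\|\le C$ on $[0,K]$, and so $b\ge c$. When $\chi\le1$, \eqref{eq:stat} now gives $g_2=-ag_1/b+o(1)=O(\chi)+o(1)$. Thus \eqref{eq:gap} forces $\chi\ge c$, and hence $\mathcal D\ge c$, throughout $[0,K]$. Therefore $K\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a small $\nu_0$ and let $\hat T=T_{\nu_0}$. Take $\nu<\nu_0$. On $[T_\nu,\hat T]$ we have $\Lu-CM\le L\le\Lu-c\nu^2$, so $|w|\ge c\nu^2$. Since $\int_{\tau_1}^{\hat T}|w|\le C$, we get $\hat T-T_\nu\le C/\nu^2$. As $\nu$ is arbitrary, Lemma~\ref{lem:two} gives $\hat T/T\to1$ and part (i). Lemma~\ref{lem:three}(a), applied at $\hat T$, gives (ii). Under the hypotheses of (iii), at time $\hat T$ we have $\sigma>0$, $y_2>0$ and $L\le\Lc-c\nu_0^2$, so Lemma~\ref{lem:three}(b) applies. Lemma~\ref{lem:sgd} transfers these conclusions to SGD.
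\end{proof}

\subsection{Checking the priors}\label{app:priors}

We first check \eqref{eq:mix} for Dirichlet rows. If $\gamma<x<1/k$, each column contains an entry below $x$, and these $k$ entries do not all lie in one row. Any $j<k$ given entries of a row have a $\mathrm{Beta}(j\alpha,(k-j)\alpha)$ sum, so they are all below $x$ with probability $O(x^{j\alpha})$. By independence of the rows, $\Pr(\gamma<x)=O(x^{k\alpha})$. This gives \eqref{eq:mix} when $k\alpha>1$.

We will use the following consequence of convexity. If $\hat y$ minimizes $F_0$ on the line $y_2=0$ and $G(\hat y)_2>0$, then $y_2^*>0$.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $p=P_{12}$, $q=P_{21}$, $\lambda=1-p-q$, $d=2\pi_m-1$ and $D=|d|=|p-q|/(p+q)$. Let $Y=1$ if $x_{t+1}=x_t$, and $Y=-1$ otherwise. Then
\[
\log2-F(z)=\E[Yz_m-\log\cosh z_m],\quad(\Phi y)_m=\frac{y_1d+y_2d^2}4,\quad(\Psi U)_m=\frac{1-D^2}4\sum_\ell U_\ell\lambda^\ell .
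\]
Given $P$, we have $d=\pm D$ with probability $(1\pm D)/2$. Since $\E[Y\mid\cG]=d+\lambda(1-d)$,
\[
\E[Yd\mid P]=D^2,\qquad\E[Y\mid P]=\lambda+(1-\lambda)D^2=1-2(1-D)\max(p,q).
\]
The ratio $\min(p,q)/\max(p,q)=(1-D)/(1+D)$ is uniform and independent of $\max(p,q)$, whose mean is $2/3$. So $\E[Y\mid D]=(4D-1)/3$, and $D$ has density $2/(1+D)^2$ on $[0,1]$. Its moments $I_j=\E D^j$ include
\[
I_2=3-4\log2,\quad I_3=6\log2-4,\quad I_4=\tfrac{17}3-8\log2,\quad I_6=\tfrac{42}5-12\log2 .
\]

\textbf{Proof that $y_2^*>0$.} The best predictor of the form $z_m=xd$ satisfies $\E[D(\tanh(xD)-D)]=0$, so $x>0$. The function $\tanh(xD)-D$ is concave and vanishes at zero. It is therefore nonnegative up to some $D_0$ and nonpositive afterwards. Multiplying it by $D(D^2-D_0^2)$ and taking expectations gives $\E[D^3\tanh(xD)]\le I_4$. Hence
\[
4G(\hat y)_2=\E[d^2(Y-\tanh(xd))]\ge\frac{4I_3-I_2}3-I_4=\frac{52\log2-36}3>0 .
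\]

\textbf{Proof that $\mu>0$ and $L_+<\Lb$.} Let $z$ be bounded and $\cG$-measurable. If $\Psi^*r(z)=0$, then $\E[(1-D^2)(Y-\tanh z_m)\mid\lambda]$ is orthogonal to all polynomials in $\lambda$, so it vanishes. But $\E[Y\mid\cG]\ge2\lambda-1$, so it is positive for $\lambda$ near $1$. Thus $\Psi^*r(z)\ne0$. Taking $z=\Phi y^*$ gives $h^*\ne0$, and so $\mu>0$. The infimum defining $\Lb$ is attained, since the loss tends to infinity with the scale. Taking $z$ to be its minimizer shows that adding a suitable $\Psi U$ strictly lowers the loss.

\textbf{Proof that $\Lc>\Lu$.} Use the predictor $z_m=6d/5$ and the bound $\log\cosh x\le x^2/2-x^4/12+x^6/45$. This gives
\[
\log2-\Lu\ge0.48\,I_2+0.1728\,I_4-0.0663552\,I_6>0.1246 .
\]
Next let $\bar Y=\E[(1-D^2)Y\mid\lambda]/\E[1-D^2\mid\lambda]$. For $z=\Psi U$ we have $\E[Yz_m]=\E[\bar Yz_m]$. So $\log2-\Lc\le\E J(\bar Y)$, where $J$ is the Legendre transform of $\log\cosh$:
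\[
J(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac{x^2}2+\Big(\log2-\frac12\Big)x^4\le\frac{x^2}2+\frac{x^4}5\qquad(|x|\le1).
\]
Given $\lambda$, $D$ is uniform on an interval $[0,D_\lambda]\subseteq[0,1]$. The mean of $D^2$ under the weight $1-D^2$ increases with $D_\lambda$ and equals $1/5$ at $D_\lambda=1$. Thus $\lambda\le\bar Y\le(1+4\lambda)/5$. As $\lambda$ has density $1-|\lambda|$,
\begin{align*}
\E J(\bar Y)&\le\int_0^1(1-x)\Big[J\Big(\frac{1+4x}5\Big)+J(x)\Big]dx+\int_0^{1/4}J\Big(\frac{1-4x}5\Big)dx\\
&\le\Big(\frac{19}{300}+\frac{13}{1250}\Big)+\Big(\frac1{24}+\frac1{150}\Big)+\Big(\frac1{600}+\frac1{62500}\Big)<0.1238 .
\end{align*}
So $\Lc>\Lu$. Now apply Theorem~\ref{thm:main}(iii) with $\varepsilon=(\Lb-L_+)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:k}]
We treat both families together as $\epsilon\to0$. For Dirichlet rows, put $\epsilon=\alpha^{-1/2}$, $\Delta=P-\one\one^\top/k$, $A=\Delta^\top\one/(k\epsilon)$ and $Z=\Delta/\epsilon-\one A^\top$. The rows of $\Delta/\epsilon$ converge, with all moments, to independent isotropic Gaussians on $\one^\perp$. So in both families, $(A,Z)$ converges with all moments to an independent mean-zero pair with $\E\|Z+Z^\top\|_F^2>0$ and $\E AA^\top=c_A(I-\one\one^\top/k)$, where $c_A>0$.

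Also $\E[A^\top ZA]=0$ exactly. In (b) this follows from independence. For Dirichlet rows, it is a multiple of $\sum_{i,j,l}\E[\Delta_{ij}(\Delta_j\cdot\Delta_l)]$. The rows are independent and centered, so only the terms $\E[\Delta_{jj}|\Delta_j|^2]$ remain. These vanish because the entries of a row are exchangeable and sum to zero.

Stationarity reads $\delta=\epsilon A+\epsilon Z^\top\delta$. Iterating and using $|\delta|\le1$ gives
\[
\delta=\epsilon A+\epsilon^2Z^\top A+O(\epsilon^3),\qquad P_m-\bm\pi=\epsilon(Z_m-Z^\top\delta),
\]
with the error bounded in every $L^p$, $p<\infty$.

\textbf{The unigram optimum.} Let $z=x_1\delta+x_2\delta_m\delta/\epsilon$, with coefficients $x_1,x_2\in\R$. Taylor expansion gives
\[
\frac{F(z)-\log k}{\epsilon^2}\longrightarrow\frac1{2k}\E\big|(x_1-k+x_2A_m)A\big|^2-\frac k2\E|A|^2,
\]
where $m$ is uniform and independent in the limit. The limit has the unique minimizer $(k,0)$. By convexity, the minimizers converge to it, both with and without the constraint $x_2=0$. Hence $\sm(\Phi y^*)$ and $\sm(\Phi\hat y)$ both equal $\bm\pi+o(\epsilon)$ in $L^2$, and
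\begin{equation}\label{eq:weakuni}
\Lu=\log k-\tfrac12k\epsilon^2\E|A|^2+o(\epsilon^2).
\end{equation}
The lag-one coordinate of $h^*$ satisfies $\sqrt{k-1}\,h_1^*=\E[\pi_m|P_m-\bm\pi|^2]+o(\epsilon^2)>0$.

Next, $\sm(\Phi\hat y)$ depends only on $P$, and $\E[\delta_m\mid P]=|\delta|^2$. Replacing $\sm(\Phi\hat y)$ by $\bm\pi$ therefore changes $G(\hat y)_2$ by $o(\epsilon^4)$. Thus
\begin{align*}
\sqrt{k-1}\,G(\hat y)_2&=\epsilon\,\E\sum_j\Big(\frac1k+\delta_j\Big)\delta_j\,(Z_j-Z^\top\delta)\cdot\delta+o(\epsilon^4)\\
&=\frac{\epsilon^3}k\E[A^\top ZA]+\frac{\epsilon^4}k\E[A^\top(Z^2+ZZ^\top)A]+\epsilon^4\E\sum_jA_j^2(ZA)_j+o(\epsilon^4)\\
&=\frac{c_A\epsilon^4}{2k}\E\|Z+Z^\top\|_F^2+o(\epsilon^4).
\end{align*}
So $y_2^*>0$ and $\mu>0$ for small $\epsilon$.

\textbf{Part (a).} The features are bounded and the Dirichlet density is holomorphic in $\mathrm{Re}\,\alpha>0$. Hence $F_0(y)$ and $(\Psi^*r(\Phi y))_1$ are jointly analytic in $(\alpha,y)$. By the implicit function theorem, $y_2^*h_1^*$ is analytic in $\alpha\in(0,\infty)$. It is positive for large $\alpha$, so it has finitely many zeros in $[1/k,\infty)$.

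\textbf{Part (b).} Let $Q=P_m-\delta/(k\pi_m)=\one/k+\epsilon Z_m+O(\epsilon^2)$, which is a probability vector for small $\epsilon$. Since $\sum_j\pi_j((P^\ell)_j-\bm\pi)=0$, we have $\langle P_m-Q,\Psi U\rangle=0$. So $F(\Psi U)$ equals the cross-entropy against $Q$, which is at least the expected entropy of $Q$. This gives
\[
\Lc\ge\log k-\tfrac12\epsilon^2\E\|Z\|_F^2-O(\epsilon^3),
\]
and $\Lc>\Lu$ by \eqref{eq:weakuni}. Finally, $\sm(k^2\pi_mP_m)=P_m+O(\epsilon^2)$ uniformly, so $\Lb\le\Lt+O(\epsilon^4)$. Apply Theorem~\ref{thm:main}(iii) with $\varepsilon=\epsilon^4$, followed by Pinsker's inequality.
\end{proof}

\subsection{Priors without unigram signal}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
Here $\Phi=0$, $\Lu=\log k$ and $\Lc=L_+$. Write $z=a\mathcal Av+b\mathcal Bv$ and $r_0=r(0)$. By Lemma~\ref{lem:feat} and its proof, $\mathcal Av=\Lambda/k$, $\|\mathcal A\|\le C$, and $\|\mathcal B-\Psi\|=o(1)$ on $\R^t$. By \eqref{eq:doeblin} and \eqref{eq:mix}, $|\langle r_0,\mathcal Av\rangle|\le C\|v\|_1/t\le C\|v\|/\sqrt t$. Put $X=\langle r_0,\mathcal Bv\rangle$.

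\textbf{The initial signal.} With $\Delta=P-\one\one^\top/k$,
\[
\sqrt{k-1}\,\langle r_0,\mathcal B\one\rangle=\frac1t\sum_{p\le q}\sum_{i,j}\E\Big[\Delta_{ji}\,\xi_p^j\xi_q^i\Big(\frac1k+\xi_t^j\Big)\Big].
\]
Given $P$, the third moments are $O(\vartheta^{t-p})$, so they contribute $O(\E S^2/t)=o(1)$. By dominated convergence, the rest tends to
\[
k^{-2}\sum_{\ell\ge0}\E\tr(\Delta^\top\Delta^\ell)=k^{-2}\,\E\tr\big(\Delta^\top(I-\Delta)^{-1}\Delta\big)\ge\frac{\E\|\Delta\|_F^2}{2k^2}>0 .
\]
The equality uses $\E\tr\Delta=0$. For the inequality, $\Delta$ is a contraction, so $x=(I-\Delta)x'$ implies $2x\cdot x'=|x|^2+|x'|^2-|\Delta x'|^2\ge|x|^2$. Apply this to each column $x$ of $\Delta$. The summands on the left are $\sqrt{k-1}\,(\Psi^*r_0)_\ell$. Hence $\mu_0>0$, and $X(0)\asymp\beta/\sqrt t$ is positive.

\textbf{Exponential growth.} For small $\nu$, let $T_\nu$ be the first time that $\|\theta-\theta(0)\|=\nu$. Before it, $\|r-r_0\|\le\|z\|\le C|w|\le C\nu$. Also $\|\mathcal Bv\|=O(\nu)$, because $v(0)$ tends weakly to zero and $\Psi$ is compact. Up to the errors $\err$,
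\[
\dot b=X+O(\nu|w|),\qquad\dot v=b\Psi^*r_0+O(\nu|w|),\qquad\dot X=\mu_0^2b+O(\nu|w|).
\]
Convexity gives $\langle r(z),a\mathcal Av\rangle\le\langle r(b\mathcal Bv),a\mathcal Av\rangle$. Moreover, $r(b\mathcal Bv)-r_0$ is within $o(|b|)$ of the $\cG$-measurable vector $r(b\Psi v)-r_0$, which has norm $O(|b|)$. Lemma~\ref{lem:feat} and \eqref{eq:cons} therefore give
\[
\tfrac d{d\tau}|a|\le C\beta/\sqrt t+o(|w|).
\]
Let $X_\pm=X\pm\mu_0b$. Then $X_\pm(0)=X(0)$ and $\dot X_\pm=\pm\mu_0X_\pm+O(\nu|w|)+o(X(0))$, where the last term accounts for $\err$.

We argue while $X_+\ge X(0)/2$, $|X_-|\le2X_+$ and $|a|\le C_1X_+$. Then $|w|=O(X_+)$. If $\nu$ is small in terms of $C_1$,
\[
\dot X_+=(1+O(\nu))\mu_0X_+,\qquad\tfrac d{d\tau}|X_-|\le\dot X_+,\qquad\tfrac d{d\tau}|a|\le C_2\dot X_+,
\]
with $C_2$ independent of $C_1$. With $C_1=2C_2$, the three conditions thus persist until $T_\nu$. The equations also give $\|\dot\theta\|\asymp X_+$, so $X_+(T_\nu)\asymp\nu$. Consequently,
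\[
T_\nu=(1+O(\nu))\mu_0^{-1}\log(\sqrt t/\beta)+O_\nu(1),
\]
and $T_{\nu_0}-T_\nu=O_\nu(1)$ for fixed small $\nu_0>\nu$. By \eqref{eq:energy}, $L(T_{\nu_0})\le\log k-c\nu_0^2$. Take $\hat T=T_{\nu_0}$, and apply Lemmas~\ref{lem:three}(a) and~\ref{lem:sgd}.

\textbf{Two states.} Let $\lambda$ be the second eigenvalue of $P$. The logit $(\Psi U)_m$ can be any polynomial in $\lambda$, and the true logit is $\operatorname{artanh}\lambda$. The latter is integrable by \eqref{eq:mix}, since $\gamma=1-|\lambda|$. Polynomials in $\lambda$ are dense in $L^1$ of its law, and $F$ is Lipschitz in $L^1$. Hence $L_+=\Lt$.
\end{proof}

\end{document}
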